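# Exponential lower bounds and a sharp efficiency threshold for multiplicative algorithms in optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative algorithms with a fixed updating function from a class of smooth, increasing, concave functions are studied for criteria other than *D*-optimality. The class contains the power rules with exponent in $(0,1)$, among them Lawson's algorithm, and the rule of Dette, Pepelyshev and Zhigljavsky with a fixed relative shift $\kappa>0$. For *c*-optimality with $m\ge2$ parameters, every rule in the class is shown to have a critical efficiency, which is less than one and is given by a variational formula. From the uniform design, any lower efficiency is reached in $O(\log n)$ iterations on every design space of $n$ points. Any higher efficiency requires a number of iterations exponential in $n$ on some design spaces. The exponential bound also holds for *A*- and *E*-optimality. For the shifted rule the critical loss of efficiency is asymptotic to $\min\{1,(m-1)/(\kappa\log\kappa)\}$ as $\kappa\to\infty$. Finally, *c*-optimal design problems with polynomially bounded integer data and repeated points are given on which the power rules need a number of iterations doubly exponential in $m$.

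## 1. Introduction

Suppose that uncorrelated observations with equal variances follow the linear model

$$y=\theta^{\mathrm T}u+\varepsilon, \tag{1}$$

where $\theta\in\mathbb R^m$ is unknown, $m\ge2$, and $u$ is chosen from a design space $\mathcal U=\{u_1,\dots,u_n\}$ spanning $\mathbb R^m$. A design $\xi$ assigns probabilities $w_i$ to the points $u_i$ and has information matrix $M(\xi)=\sum_i w_iu_iu_i^{\mathrm T}$. For a concave, positively homogeneous criterion $\Phi$, its efficiency is

$$\operatorname{eff}(\xi)=\Phi(M(\xi))\big/\max_{\xi'}\Phi(M(\xi'))$$

[see Pukelsheim (1993)]. We mainly consider two families of criteria. The linear criteria are $\Phi=1/b$ with $b=\operatorname{tr}K^{\mathrm T}M^{-}K$. They include *A*-optimality ($K=I$) and *c*-optimality ($K=c$). The criteria of Kiefer (1974) are $\Phi_p=(\operatorname{tr}M^{-p})^{-1/p}$, $0<p\le\infty$, where $\Phi_\infty=\lambda_{\min}(M)$ is the *E*-criterion.

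Multiplicative algorithms are a standard way to compute optimal designs [see Fellman (1974), Titterington (1976), Silvey et al. (1978) or Torsney (1983)]. Their theory has centred on monotonicity. Dette et al. (2008) determined how far a shift can lengthen the steps of the *D*-optimal algorithm without destroying this property, and they proposed shifted rules for the *A*-, *E*- and *c*-criteria. Yu (2010a) proved monotonicity of the power rules for a large class of criteria, and convergence under further conditions [see also Yu (2010b) and Zhao (2025)].

For *D*-optimality the speed is also understood. Efficiency $1-\epsilon$ is obtained from $O(\epsilon^{-1}\log n)$ iterations, whatever the design points are [see Cohen et al. (2019), and Chu and Li (2026) for related problems]. For *c*-optimality, polynomial iteration bounds are known for other reweighting schemes [see Ene and Vladu (2019), Jambulapati et al. (2022) and Ene et al. (2025)]. For the classical rules, Cline (1972) found the local rate of Lawson's algorithm. Straszak and Vishnoi (2016) showed that an equivalent iteration can fail when a weight becomes exactly zero. We know of no result which decides whether the classical algorithms for *A*-optimality, or the shifted algorithm for *c*-optimality, reach a fixed efficiency in polynomially many steps.

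This paper shows that they do not, and for *c*-optimality it locates the exact efficiency at which they become slow. In Section 2 we prove that, for a fixed rule and fixed $m$, the worst-case number of iterations jumps from logarithmic to at least exponential in $n$ at a critical efficiency. The lower bound extends to every $\Phi_p$ with $p>0$. In Section 3 the critical efficiency of the shifted rule is evaluated for large shifts. Section 4 gives exponential and doubly exponential lower bounds in $m$ for integer data. In Section 5 we obtain a guarantee for the shifted rule which holds for all information functions and is exact for *E*-optimality.

## 2. A class of multiplicative algorithms and its critical efficiency

For a design with nonsingular $M=M(\xi)$, define the normalized sensitivity by

$$g(u,\xi)=\frac{|K^{\mathrm T}M^{-1}u|^2}{b},\qquad g(u,\xi)=\frac{u^{\mathrm T}M^{-p-1}u}{\operatorname{tr}M^{-p}},\qquad g(u,\xi)=\frac{(v^{\mathrm T}u)^2}{\lambda_{\min}(M)}$$

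for the linear, $\Phi_p$- and *E*-criteria, respectively. Here $v$ is a unit eigenvector for $\lambda_{\min}(M)$. In each case $\sum_iw_ig(u_i,\xi)=1$. Writing $g_i^{(r)}=g(u_i,\xi^{(r)})$, we study the iteration

$$w_i^{(r+1)}=w_i^{(r)}\,\frac{f(g_i^{(r)})}{Z_r},\qquad Z_r=\sum_jw_j^{(r)}f(g_j^{(r)}). \tag{2}$$

The updating function belongs to the class $\mathcal F$ of continuous, strictly increasing, concave functions $f:[0,\infty)\to[0,\infty)$ which are $C^2$ on $(0,\infty)$ and satisfy $f(1)=1$ and $f'(1)<1$. Concavity gives

$$Z_r\le1,\qquad 0<gf'(g)/f(g)\le1\quad(g>0). \tag{3}$$

The main examples are the *power rule* of Silvey et al. (1978) and the *shifted rule*,

$$f(g)=g^\lambda\quad(0<\lambda<1),\qquad f_\kappa(g)=\frac{g+\kappa}{1+\kappa}\quad(\kappa>0).$$

The latter is algorithm (13) of Dette et al. (2008) with $\beta_r=\kappa\,b(\xi^{(r)})$ in their notation. These authors conjectured that it is monotonic for the *A*-, *E*- and *c*-criteria when $\kappa\ge\frac12$, and they used $0<\kappa\le1$ in their computations.

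Call $s\in(0,\infty)^m$ *admissible* if there is a random vector $X$ with finitely many values such that

$$X_i\ge0,\qquad \sum_{i=1}^mX_i=1,\qquad \mathbb E\log f(X_i^2/s_i^2)<0\quad(i=1,\dots,m).$$

The *critical efficiency* of $f$ is

$$q_m(f)=\inf\{(s_1+\dots+s_m)^2:\ s\text{ admissible}\}. \tag{4}$$

**Theorem 1.** *Let $f\in\mathcal F$ and $m\ge2$. Then $q_m(f)<1$, and algorithm (2) for c-optimality has the following properties.*

*(i) If $0<q<q_m(f)$, there is a constant $C=C(f,m,q)$ such that, on every design space of $n$ points and from the uniform design, $\operatorname{eff}(\xi^{(r)})\ge q$ for all $r>C\log n$.*

*(ii) If $q>q_m(f)$, there is $c_0=c_0(f,m,q)>0$ with the following property. For every sufficiently large $n$ there is a design space of $n$ distinct points on which, from the uniform design, all weights are positive and $\operatorname{eff}(\xi^{(r)})<q$ for all $r\le\exp(c_0n)$. The same holds for each criterion $\Phi_p$, $0<p\le\infty$.*

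*(iii) If $q>q_m(f)$, there are a countable compact design space and an initial design for which all weights are positive and $\operatorname{eff}(\xi^{(r)})<q$ for every $r\ge0$.*

Three lemmas are needed. By a linear change of coordinates we may take $c=(1,0,\dots,0)^{\mathrm T}$. Put $d=m-1$ and define the residual $R(u,z)=(1,z^{\mathrm T})u$ for $z\in\mathbb R^d$. The value of the *c*-criterion at step $r$ is then

$$\Lambda_r=\min_z\sum_iw_i^{(r)}R(u_i,z)^2,\qquad\text{and}\qquad g_i^{(r)}=R(u_i,z_r)^2/\Lambda_r, \tag{5}$$

where $z_r$ is the minimizer.

**Lemma 1.** *For a linear criterion and $f\in\mathcal F$, a step of (2) between nonsingular designs does not increase $b$.*

**Lemma 2.** *Let $f\in\mathcal F$, $\delta>0$ and $h_1,\dots,h_m\in\mathbb R^m$. Let $\mathcal C\subset\mathbb R^d$ be a compact convex set on which all $R(h_i,\cdot)$ are positive. Suppose that a random vector $Y$ with finitely many values in $\mathcal C$ satisfies $\mathbb E\log f(R(h_i,Y)^2)<0$ for all $i$. Then there is $c_0>0$ such that, for every large $n$, the points $h_i$ can be extended to a list of $n$ points, with repetitions, on which the c-optimal algorithm started from the uniform design satisfies*

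$$\Lambda_r\le1+\delta,\qquad g_i^{(r)}>0\ \text{ for all } i, \tag{6}$$

*whenever $r\le\exp(c_0n)$. They can also be extended to a countable compact set on which (6) holds for all $r$, for a suitable initial design with positive weights.*

**Lemma 3.** *Let $0<p\le\infty$ and $D_L=\operatorname{diag}(1,L,\dots,L)$. Suppose that $L\to\infty$ and that $M$ tends to a positive definite matrix $M_0$. Then $\Phi_p(D_LMD_L)\to1/c^{\mathrm T}M_0^{-1}c$, and the $\Phi_p$-sensitivity of $D_Lu$ at $D_LMD_L$ tends to the c-sensitivity of $u$ at $M_0$. The smallest eigenvalue of $D_LMD_L$ is eventually simple.*

**Proof of Lemma 1.** The argument is that of Yu (2010a), who treated power rules. Let $x_i=K^{\mathrm T}M^{-1}u_i$, and let primes refer to the updated design. Since $K=\sum_iw_iu_ix_i^{\mathrm T}$, the Cauchy–Schwarz inequality gives

$$b'=\sum_iw_ix_i^{\mathrm T}x_i'\le\Big(\sum_i\frac{w_i^2|x_i|^2}{w_i'}\Big)^{1/2}\sqrt{b'},$$

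where terms with $w_ix_i=0$ are omitted. Hence, with $0/f(0)=0$,

$$\frac{b'}b\le\sum_iw_if(g_i)\,\sum_iw_i\frac{g_i}{f(g_i)}\le\sum_iw_ig_i=1.$$

The second step is Chebyshev's inequality for the nondecreasing functions $f(g)$ and $g/f(g)$. ■

**Proof of Lemma 2.** Nearly all the mass will sit at the point $c$, whose residual does not depend on $z$. The vector $z_r$ is then steered by light points close to $c$. These die out at geometrically increasing times and carry $z_r$ around a closed curve, along which every $h_i$ loses more weight than it gains.

*Step 1: the curve.* Put $H_i(z)=\log f(R(h_i,z)^2)$. Take a periodic step function whose values have the distribution of $Y$. Its Fejér means take values in $\mathcal C$ and converge to it almost everywhere. Hence, along one of them, every $H_i$ has a negative average. Making the period small, we obtain a trigonometric polynomial $k:\mathbb R\to\mathcal C$ and a number $a>0$ with

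$$\int_0^\infty \mathrm e^{-s}H_i(k(x-s))\,ds\le-3a\qquad\text{for all }x\text{ and }i. \tag{7}$$

The trigonometric polynomial $v(x)=\int_0^\infty \mathrm e^{-s}k(x-s)\,ds$ takes values in $\mathcal C$ and satisfies $v+v'=k$.

Let $G(x)=\exp(6x-\mathrm e^x)$. Its Fourier transform at frequency $\nu$ is $\Gamma(6-\mathrm i\nu)\ne0$. There is therefore a real, $\mathbb R^d$-valued trigonometric polynomial $\zeta$ with $G*\zeta=v\int G$.

Fix $\epsilon\in(0,1)$ so small that, on the closed $3\epsilon$-neighbourhood of $\mathcal C$, the residuals of the $h_i$ are positive and the $H_i$ have Lipschitz constant at most $a/(3\epsilon)$.

For $A>0$ and $0\le j\le J$, where $J=\infty$ is allowed, set

$$x_j=\frac jA-A,\qquad \zeta_j=\zeta(x_j),\qquad \pi_j(x)=\frac{G(x-x_j)}{\sum_lG(x-x_l)},\qquad\bar\zeta(x)=\sum_j\pi_j(x)\zeta_j.$$

We only use $x\in[0,J/A-2A]$. For such $x$, the numbers $x-x_j$ form a grid of mesh $1/A$ covering $[-A,A]$. The functions $G,G',G''$ and $G(x)\exp(\mathrm e^x/2)$ decay at least exponentially in both directions. Convergence of Riemann sums therefore lets us fix $A$ so that, uniformly in $x$ and $J$,

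$$|\bar\zeta-v|\le\epsilon,\qquad|\bar\zeta'-v'|\le\epsilon, \tag{8}$$

$$|\bar\zeta''(x)|+\frac1{\sum_jG(x-x_j)}+\sum_j\pi_j(x)\exp(\mathrm e^{x-x_j}/2)=O(1). \tag{9}$$

From now on, constants in $O(\cdot)$ depend only on $f$, the $h_i$, $\mathcal C$, $k$, $\epsilon$ and $A$.

*Step 2: the design space.* Let $\varphi(s)=\log f(\mathrm e^{2s})$. By (3) it is 2-Lipschitz, and $\gamma=\varphi'(0)=2f'(1)$ lies in $(0,2)$. For a small $\eta>0$, define $\mu_j,\rho_j,\gamma_j$ by

$$\mu_j=\eta\,\mathrm e^{-x_j},\qquad\varphi(\log\rho_j)=-\mu_j,\qquad\gamma_j=\varphi'(\log\rho_j).$$

Then $\mu_j=O(\eta)$, $\log\rho_j=O(\mu_j)$ and $\gamma_j=\gamma+O(\eta)$. Take any positive numbers $\omega,\omega_j$ with

$$\omega\,\mathrm e^{-j/A}\le\omega_j\le\omega,\qquad\sum_j\omega_j\le\eta^2, \tag{10}$$

and define $\sigma_j>0$ by

$$2\omega_j\gamma_j\rho_j^2\sigma_j^2=\omega\mu_j^6\,\mathrm e^{-\mu_j/\eta}. \tag{11}$$

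Since $\omega/\omega_j\le\mu_0/\mu_j$, we have $\sigma_j=O(\eta\mu_j^2)$.

The design space consists of $c$, the points $h_i$, and points $u_{j,l}^\pm$ ($0\le j\le J$, $1\le l\le d$) specified by their residuals

$$R(u_{j,l}^\pm,z)=\rho_j\big(1\pm\sigma_j(z-\zeta_j)_l\big).$$

All weights are measured relative to the current weight of $c$. The initial relative weights are $\omega_j$ for $u_{j,l}^\pm$ and $\vartheta\omega$ for $h_i$. The number $\vartheta>0$ will depend on $\eta$, but not on $J$, $\omega$ or the $\omega_j$. By (5), step $t$ adds

$$\varphi(\log|R(u,z_t)|+\ell_t)-\varphi(\ell_t),\qquad \ell_t=-\tfrac12\log\Lambda_t, \tag{12}$$

to the logarithm of the relative weight of $u$.

Put $x(t)=\log(1+\eta t)$ and

$$y(t)=\frac{d}{dt}\big[t\,\bar\zeta(x(t))\big]=\bar\zeta(x(t))+\frac{\eta t}{1+\eta t}\,\bar\zeta'(x(t)).$$

The function $y$ is bounded, and both $y(t)$ and $\bar\zeta(x(t))$ have derivative $O(\eta)$. We claim that, for small $\eta$ and $\vartheta$,

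$$|z_r-y(r)|\le\epsilon,\qquad\sum_{t\le r}|\log\Lambda_t|\le\eta \tag{13}$$

whenever $x(r)\le J/A-2A$. We use induction, and assume (13) at all steps before $r$.

*Step 3: the weights of the $h_i$.* By (8), each $z_t$ with $t<r$ is within $3\epsilon$ of

$$\frac{v(x(t))+\eta t\,k(x(t))}{1+\eta t}\in\mathcal C.$$

Thus all residuals so far are positive, $M(\xi^{(r)})$ is nonsingular, and

$$H_i(z_t)\le\int_t^{t+1}H_i(k(x(s)))\,ds+a+O\Big(\frac1{1+\eta t}\Big).$$

By (7),

$$\int_0^rH_i(k(x(s)))\,ds=\eta^{-1}\int_0^{x(r)}\mathrm e^xH_i(k(x))\,dx\le-3ar+O(\eta^{-1}).$$

The sum of the increments (12) for $h_i$ is therefore at most $-2ar+O(\eta^{-1}\log(2+r))$. So the relative weight of $h_i$ is at most $C_\eta\vartheta\omega\,\mathrm e^{-ar}$, where $C_\eta$ does not depend on $r,J,\vartheta$ or the numbers in (10). We fix $\vartheta$, with $1/\vartheta$ an integer, such that

$$C_\eta\vartheta\omega\,\mathrm e^{-ar}\le\eta\,\omega\,(r+1/\eta)^{-6}\qquad\text{for all }r\ge0. \tag{14}$$

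*Step 4: the normal equations.* Fix $j$ and $l$. Write $\Delta_t=(z_t-\zeta_j)_l$ and $T_j=(r+1/\eta)\mu_j=\mathrm e^{x(r)-x_j}$. For $t<r$ we have $\Delta_t=O(1)$, and the increment (12) for $u^\pm_{j,l}$ equals

$$\varphi(\log\rho_j+\ell_t)-\varphi(\ell_t)\pm\sigma_j\Delta_t\,\varphi'(\log\rho_j+\ell_t)+O(\sigma_j^2).$$

Since $\sum_{t<r}|\ell_t|\le\eta$, the two relative weights at step $r$ are $\omega_j\exp(-r\mu_j+E+B^\pm)$, where

$$E=O(\eta\mu_j),\qquad B^\pm=\pm\sigma_jI+O(r\sigma_j^2),\qquad I=\gamma_j\sum_{t<r}\Delta_t+O(\eta).$$

Here $E$ and $I$ are the same for both signs, and $I=O(r)$. In particular $B^\pm=O(r\sigma_j)$, so $|B^\pm|\le r\mu_j/4$ for small $\eta$. Using $r^2\sigma_j=O(\eta T_j^2)$ and $EI=O(\eta T_j)$, we get

$$\mathrm e^E\,\frac{\mathrm e^{B^+}+\mathrm e^{B^-}}2=1+O(\eta\,\mathrm e^{T_j/2}),\qquad \mathrm e^E\,\frac{\mathrm e^{B^+}-\mathrm e^{B^-}}{2\sigma_j}=\gamma_j\sum_{t<r}\Delta_t+O(\eta\,\mathrm e^{T_j/2}).$$

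Consider the sum of squares in (5), formed with relative weights, and take half its $l$th partial derivative at $z_r$. The pair $u^\pm_{j,l}$ contributes

$$\omega_j\rho_j^2\sigma_j\,\mathrm e^{-r\mu_j+E}\big[\mathrm e^{B^+}(1+\sigma_j\Delta_r)-\mathrm e^{B^-}(1-\sigma_j\Delta_r)\big].$$

By (11), this equals

$$\frac{\omega\,G(x(r)-x_j)}{(r+1/\eta)^6}\Big[\frac{\Delta_r}\gamma+\sum_{t<r}\Delta_t+O\big(\eta\,\mathrm e^{T_j/2}(1+|z_r|)\big)\Big].$$

The point $c$ contributes nothing, and the contribution of the $h_i$ is controlled by (14). The total is zero. Summing over $j$ and using (9), we obtain

$$\frac{z_r-\bar\zeta(x(r))}\gamma+\sum_{t<r}z_t-r\bar\zeta(x(r))=O\big(\eta(1+|z_r|)\big). \tag{15}$$

The same derivation gives (15), with the same constant, at all earlier steps.

*Step 5: closing the induction.* Define

$$Q_t=\sum_{s<t}z_s-t\bar\zeta(x(t))+\frac{y(t)-\bar\zeta(x(t))}\gamma.$$

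Then $Q_0=0$ and $Q_{t+1}-Q_t=z_t-y(t)+O(\eta)$. Equation (15) says that

$$z_t-y(t)=-\gamma Q_t+O\big(\eta(1+|z_t|)\big).$$

For $t<r$ the $z_t$ are bounded, so $Q_{t+1}=(1-\gamma)Q_t+O(\eta)$. As $|1-\gamma|<1$, it follows that $Q_r=O(\eta)$. Hence $z_r-y(r)=O(\eta)$, which proves the first part of (13) for small $\eta$.

For $t\le r$, the point $u_{j,l}^\pm$ has weight at most $2\omega_j\mathrm e^{-t\mu_j/2}$ and squared residual $1+O(\mu_j)$. The residual of $c$ is 1, and those of the $h_i$ are bounded. By (10) and (14),

$$\sum_{t\le r}|\Lambda_t-1|=O\Big(\omega+\sum_j\omega_j\sum_{t\ge0}\mu_j\mathrm e^{-t\mu_j/2}\Big)=O(\eta^2).$$

This proves the second part of (13). Taking $\mathrm e^\eta\le1+\delta$ gives (6).

*Step 6: the two design spaces.* For the finite list, take each $h_i$ once, each $u_{j,l}^\pm$ exactly $1/\vartheta$ times, and $c$ any number $n_0\ge(J+1)/(\vartheta\eta^2)$ of times. The uniform design then satisfies (10) with $\omega_j=\omega=1/(\vartheta n_0)$. For large $n$ we can thus take $J$ proportional to $n$, and (6) holds as long as $\log(1+\eta r)\le J/A-2A$.

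For the infinite space, take $J=\infty$ and $\omega_j=\omega\,\mathrm e^{-j/A}$ with $\omega$ small. It is compact because $u_{j,l}^\pm\to c$ as $j\to\infty$. ■

**Proof of Lemma 3.** Put $b=c^{\mathrm T}M_0^{-1}c$. The matrix $(D_LMD_L)^{-1}$ tends to $b\,cc^{\mathrm T}$. Let $\nu_1\ge\dots\ge\nu_m$ be its eigenvalues and $v_k$ its orthonormal eigenvectors. Then $\nu_1\to b$, $\nu_k\to0$ for $k\ge2$, and $v_1\to c$ for a suitable choice of sign. This gives the first and last assertions.

The numbers $a_k=\nu_k(v_k^{\mathrm T}D_Lu)^2$ have the bounded sum $u^{\mathrm T}M^{-1}u$. The sensitivity is $\sum_k\nu_k^pa_k/\sum_k\nu_k^p$, or $a_1$ if $p=\infty$. It therefore has the same limit as $a_1=(v_1^{\mathrm T}D_L^{-1}M^{-1}u)^2/\nu_1$, namely $(c^{\mathrm T}M_0^{-1}u)^2/b$. ■

**Proof of Theorem 1.** Appending a zero coordinate to $X$ shows that $q_m(f)$ is nonincreasing in $m$. If $f(0)=0$, a vector $X$ uniform on the vertices of the simplex makes every $s$ admissible, so $q_m(f)=0$.

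Otherwise write $f(0)=\mathrm e^{-2\beta}$ with $\beta>0$. Let $X=(1,0)$ with probability $\theta$ and $X=(0,1)$ otherwise. Since $f(g)\le g$ for $g\ge1$,

$$\sqrt{q_2(f)}\le \mathrm e^{-\beta(1-\theta)/\theta}+\mathrm e^{-\beta\theta/(1-\theta)}=1-\beta\theta+o(\theta)\qquad(\theta\to0).$$

Hence $q_m(f)<1$.

(i) Here $f(0)>0$, so all weights stay positive. Let $b^*$ be the minimal variance. By the theorem of Elfving (1952), $c/\sqrt{b^*}$ lies on the boundary of the convex hull of $\pm\mathcal U$. Carathéodory's theorem then gives

$$c=\sqrt{b^*}\sum_{i=1}^m\pm p_iu_i,\qquad p_i>0,\quad\sum_i p_i=1,$$

after relabelling and, if necessary, repeating points. Multiplying by $c^{\mathrm T}M^{-1}(\xi^{(t)})$ yields

$$\sum_ip_i\sqrt{g_i^{(t)}}\ge\operatorname{eff}(\xi^{(t)})^{-1/2}. \tag{16}$$

Suppose that $\operatorname{eff}(\xi^{(r)})<q$ for some $r\ge1$. By Lemma 1 the same holds at all earlier steps. Let $t$ be uniform on $\{0,\dots,r-1\}$, and set

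$$X_i=\frac{p_i\sqrt{g_i^{(t)}}}{\sum_jp_j\sqrt{g_j^{(t)}}},\qquad s_i=\sqrt q\,p_i+\epsilon,$$

where $\epsilon>0$ satisfies $(\sqrt q+m\epsilon)^2<q_m(f)$. Since $s$ is not admissible, there is an $i$ for which $V=X_i^2/s_i^2$ satisfies $\mathbb E\log f(V)\ge0$.

As $V\le\epsilon^{-2}$ and $f(\frac12)<1$, this forces $\mathbb P(V\ge\frac12)\ge c_1$ for some $c_1=c_1(f,\epsilon)>0$. Moreover $g_i^{(t)}\ge(1+\epsilon)V$ by (16). Let $c_2>0$ be the minimum of $\log[f((1+\epsilon)x)/f(x)]$ on $[\frac12,\epsilon^{-2}]$. Then $\mathbb E\log f(g_i^{(t)})\ge c_1c_2$, and (3) gives

$$1\ge w_i^{(r)}\ge n^{-1}\exp(c_1c_2r).$$

This proves (i).

(ii), (iii) Choose an admissible $s$ and $\delta>0$ with $(1+\delta)(\sum s_i)^2<q$. By continuity, the corresponding $X$ can be taken with positive coordinates. With $e_i$ denoting the unit vectors, put

$$h_i=e_{i+1}/s_i\quad(i\le d),\qquad h_m=(1,-1,\dots,-1)^{\mathrm T}/s_m.$$

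Let $Y=(X_1,\dots,X_d)$, and let $\mathcal C$ be the convex hull of its values. Then $R(h_i,Y)=X_i/s_i$, so Lemma 2 applies.

The $h_i$ form a basis and $c=\sum s_ih_i$. The design with weights $s_i/\sum s_j$ at these points therefore has criterion value $(\sum s_i)^{-2}$. By (6), the iterates have efficiency less than $q$. This proves (iii), and it proves (ii) for a list with repetitions.

In (ii) only finitely many iterations are involved, and all information matrices, including that of the comparison design, are nonsingular. The strict inequalities therefore survive a small perturbation which makes the points distinct. For $\Phi_p$, replace each $u$ by $D_Lu$. By Lemma 3 and induction on $r$, the iterates, sensitivities and criterion values converge to those of the *c*-optimal algorithm as $L\to\infty$. So does the value of the comparison design. A large $L$ completes the proof. ■

**Remark 1** (*The monotonicity conjecture*). Lemma 1 confirms the conjecture of Dette et al. (2008) for *A*- and *c*-optimality, for every $\kappa>0$. Theorem 1 shows that this monotonicity implies no polynomial bound. For the *c*-criterion on a compact design space it does not even imply convergence to the optimal value.

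**Remark 2** (*Lawson's algorithm*). By (5), the *c*-optimal algorithm with $f(g)=\sqrt g$ is the method of Lawson (1961) for Chebyshev approximation. It is also iteratively reweighted least squares for minimizing $\sum|x_i|$ subject to $\sum x_iu_i=c$. All power rules have $q_m(f)=0$. Thus, already for $m=2$, any fixed positive efficiency can require exponentially many steps. Unlike the example of Straszak and Vishnoi (2016), this happens with all weights positive.

**Remark 3** (*Related constructions*). Winding optimization paths were used for other methods by Allamigeon et al. (2018) and Bolte and Pauwels (2022). The kernel $G$ is, in logarithmic time, a gamma kernel of the kind used in the Post–Widder inversion formula [see Widder (1941)].

## 3. The critical efficiency of the shifted rule

This section determines how large the shift has to be. Throughout, put

$$\alpha=\log(1+1/\kappa),\qquad \ell=\log(1+\kappa),\qquad\psi(\rho)=\log(1+\rho^2/\kappa).$$

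The admissibility condition for $f_\kappa$ reads $\mathbb E\,\psi(X_i/s_i)<\alpha$.

**Theorem 2.** *(i) As $\kappa\to\infty$, uniformly in $m\ge2$,*

$$1-q_m(f_\kappa)=(1+o(1))\min\Big\{1,\frac{m-1}{\kappa\log\kappa}\Big\}.$$

*(ii) Let $\ell>2$. For every linear criterion and every design space of $n$ points, the shifted rule started from the uniform design satisfies*

$$1-\operatorname{eff}(\xi^{(r)})\le\frac1{1-4/\ell^2}\Big(\frac m{\kappa\ell}+\frac{2\kappa\log n}r\Big)\qquad(r\ge1).$$

The proof uses two lemmas. In the first, the sensitivity at each step may be any nonnegative definite quadratic form in $u$ with $\sum w_ig_i=1$.

**Lemma 4.** *Run the shifted rule from initial weights that are all at least $\omega>0$. Let $t$ be uniform on $\{0,\dots,r-1\}$, and put $a=\alpha+r^{-1}\log(1/\omega)$ and $g_{\max}^{(t)}=\max_ig_i^{(t)}$. Then*

$$\mathbb E\log(1+g_i^{(t)}/\kappa)\le a\quad\text{for all }i,\qquad\mathbb E\log(1+g_{\max}^{(t)}/\kappa)\le ma.$$

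**Lemma 5.** *Let $\ell>2$, $0<q\le1$, $a\ge\alpha$ and $\nu\ge0$, and let $(p_i)$ be a probability vector. Suppose that nonnegative random variables $\rho_i$ satisfy $\sum p_i\rho_i\ge q^{-1/2}$ and, for each $i$,*

$$\mathbb E\,\psi(\rho_i)\le a,\qquad\mathbb P\big(\rho_i\le\kappa<\max_j\rho_j\big)\le\nu a/\ell.$$

*Then $(1-4/\ell^2)(1-q)\le\nu/(\kappa\ell)+2\kappa(a-\alpha)$.*

**Proof of Lemma 4.** The first inequality follows from $w_i^{(r)}\le1$ by taking logarithms. For the second, let $\xi^D$ be *D*-optimal, with weights $w_j^D$. The theorem of Kiefer and Wolfowitz (1960) gives $u_iu_i^{\mathrm T}\preceq mM(\xi^D)$, so $g_{\max}\le m\sum_jw_j^Dg_j$. By concavity,

$$\log(1+g_j/\kappa)\ge\frac{g_j}{g_{\max}}\log(1+g_{\max}/\kappa). \tag{17}$$

Average (17) with the weights $w_j^D$ and take expectations. ■

**Proof of Lemma 5.** Let $\bar\rho=\min\{q^{-1/2},\ell/2\}$, so that $1\le\bar\rho\le\sqrt\kappa$. The function $\psi$ is convex on $[0,\sqrt\kappa]$ and concave beyond. Its tangent at $\bar\rho$ is nonpositive at 0 and has slope at most $2\bar\rho/\kappa$. At $\kappa$ the tangent is therefore at most $\ell=\psi(\kappa)$, so it lies below $\psi$ on all of $[0,\kappa]$.

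Consequently $\sum p_i\psi(\rho_i)\ge\psi(\bar\rho)$ on the event $\Omega=\{\max_j\rho_j\le\kappa\}$. Some $i$ thus has $\mathbb E[\psi(\rho_i)1_\Omega]\ge\mathbb P(\Omega)\psi(\bar\rho)$. Also $\psi(\rho_i)\ge\psi(\bar\rho)$ when $\rho_i>\kappa$. Hence $a\ge(1-\nu a/\ell)\psi(\bar\rho)$, that is,

$$\frac1{\psi(\bar\rho)}\ge\frac1a-\frac\nu\ell.$$

The function $x\mapsto1/\log(1+1/x)$ has derivative at least 1, because $\log(1+s)\le s/\sqrt{1+s}$. Comparing its values at $\kappa/\bar\rho^2$ and $\kappa$ gives

$$\kappa(1-\bar\rho^{-2})\le\frac1\alpha-\frac1{\psi(\bar\rho)}\le\frac\nu\ell+\frac{a-\alpha}{\alpha^2}.$$

Finally, $\alpha^{-2}\le(\kappa+1)^2\le2\kappa^2$ and $1-\bar\rho^{-2}\ge(1-4/\ell^2)(1-q)$. ■

**Proof of Theorem 2.** (i) Let $s$ be admissible with $q=(\sum s_i)^2\le1$. Apply Lemma 5 with $\rho_i=X_i/s_i$, $p_i=s_i/\sum s_j$ and $a=\alpha$. Markov's inequality gives $\mathbb P(\rho_j>\kappa)\le\alpha/\ell$, so we may take $\nu=m-1$. Together with $q_m\ge0$, this yields the upper bound for $1-q_m(f_\kappa)$.

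For the lower bound, let $\kappa>\mathrm e$ and suppose first that $\tau=d/(\kappa\log\kappa)\le1$. Put

$$\theta=\frac{\alpha d}{\log(1+\kappa\log^4\kappa)}.$$

Then $\theta<1$ and $\theta=(1+o(1))\tau$. Let $X=e_i$ with probability $\theta/d$ for each $i\le d$, and $X=e_m$ otherwise. The admissibility conditions hold if

$$s_i>\frac1{\kappa\log^2\kappa}\quad(i\le d),\qquad s_m>\sqrt{1-\theta},$$

the last by Bernoulli's inequality. Therefore

$$q_m(f_\kappa)\le\big(\sqrt{1-\theta}+\tau/\log\kappa\big)^2\le1-(1-o(1))\tau.$$

If $\tau>1$, apply this with $d=\lfloor\kappa\log\kappa\rfloor$ and use monotonicity in $m$.

(ii) Let $\xi^*$ be optimal, with weights $w_i^*$ and value $b^*$. Write $K=M(\xi^*)S$ and $x_i=S^{\mathrm T}u_i$. Then $K=\sum w_i^*u_ix_i^{\mathrm T}$ and $\sum w_i^*|x_i|^2=b^*$. For any nonsingular design,

$$b=\sum_iw_i^*x_i^{\mathrm T}K^{\mathrm T}M^{-1}u_i\le\sum_iw_i^*|x_i|\sqrt{bg_i}.$$

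Since $\sum w_i^*|x_i|\le\sqrt{b^*}$, inequality (16) holds with $p_i$ proportional to $w_i^*|x_i|$. By Lemmas 1 and 4 and Markov's inequality, Lemma 5 applies with $\rho_i=(g_i^{(t)})^{1/2}$, $q=\operatorname{eff}(\xi^{(r)})$, $a=\alpha+r^{-1}\log n$ and $\nu=m$. ■

**Remark 4** (*Choice of the shift*). Fix a target efficiency $1-\epsilon\in(0,1)$ and a number $t>0$, and let $\kappa=tm/\log m$ with $m$ large. For both *A*- and *c*-optimality, the target is reached in $O(\kappa\log n)$ iterations if $t>1/\epsilon$. If $t<1/\epsilon$, it can require a number of iterations exponential in $n$. The dividing line is thus $\kappa\sim m/(\epsilon\log m)$.

**Remark 5** (*Small shifts*). Taking $X$ uniform on the vertices of the simplex gives

$$q_m(f_\kappa)\le\frac{m^2}{\kappa\,[(1+1/\kappa)^m-1]}. \tag{18}$$

For $\kappa=\frac12$ the critical efficiency is therefore below $0.1$ when $m=6$ and below $0.004$ when $m=10$.

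## 4. Slow convergence for integer data

The design spaces of Section 2 contain points that are exponentially close together. When $m$ grows, such precision is unnecessary. In this section different experimental conditions may share a regression vector.

**Theorem 3.** *Fix a shifted rule with $\kappa>0$ or a power rule with $0<\lambda<1$, and consider the A- or the c-criterion. There are constants $C,c_0>0$, depending only on the rule, with the following property. For every large $m$ there is a list of at most $m^C$ vectors in $\mathbb R^m$, of which $2m$ are distinct, with integer entries bounded by $m^C$, on which the algorithm started from the uniform design has efficiency at most $4/m^2$ for all*

*(i) $r<\exp(c_0m/\log m)$, for the shifted rule and either criterion;*

*(ii) $r<2^{m-1}$, for the power rule and the A-criterion;*

*(iii) $r<2^{2^{m/2}}$, for the power rule and the c-criterion.*

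*For the c-criterion one may take $c=\mathbf 1=(1,\dots,1)^{\mathrm T}$.*

**Proof of Theorem 3.** Let $N=m^D$ and $\delta=1/N$, where $D$ is a large integer depending only on the rule. Put $e_0=0$. For $j=1,\dots,m$, the list contains $N$ copies of $e_j$ and one copy of the *edge* $m^3(e_j-e_{j-1})$. Let $v_j$ be the total weight of $e_j$, let $w_j$ be the weight of the $j$th edge, and put $W_j=\sum_{i\ge j}w_i$. Initially the $v_j$ are equal and $W_1<\delta$.

Consider the linear criterion

$$b=\mathbf 1^{\mathrm T}M^{-1}\mathbf 1+\epsilon\sum_{k\ge2}(M^{-1})_{kk}.$$

For $\epsilon=0$ this is the *c*-criterion. For $\epsilon=\delta^2$ it is the *A*-criterion for the integer vectors obtained by the map

$$(x_1,\dots,x_m)\mapsto\big(x_1,\,N(x_2-x_1),\,\dots,\,N(x_m-x_1)\big),$$

and the sensitivities agree. Below, $P$ denotes a power of $m$ whose exponent may change between occurrences. The exponent depends only on the rule, and not on $D$.

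*Bounds valid at every step.* If all $v_j>0$, then $M$ is positive definite with nonpositive off-diagonal entries, so $M^{-1}$ has nonnegative entries. Hence $y=M^{-1}\mathbf 1$ is positive, and the $v_j$ stay positive. By Lemma 1,

$$\|M^{-1}\|\le\max_jy_j\le b\le b^{(0)}\le4m^2.$$

Also $b\ge m/\|M\|\ge1/P$. For every design point we therefore have

$$g(u,\xi)\le P,\qquad 0\le b\,g(u,\xi)-(u^{\mathrm T}y)^2\le P\epsilon. \tag{19}$$

Concavity gives $Z_r\ge1/g_{\max}\ge1/P$. So no weight grows in one step by more than a factor $P_0=m^{C_0}$, with $C_0\ge1$ independent of $D$.

*Edges beyond a light edge receive little sensitivity.* With $y_0=0$ and $w_{m+1}=0$, the equations $My=\mathbf 1$ read

$$v_iy_i+m^6w_i(y_i-y_{i-1})+m^6w_{i+1}(y_i-y_{i+1})=1.$$

Suppose that $W_j\le\delta$. For $i\ge j$ we get $|v_iy_i-1|\le PW_j$. For large $D$ this implies $y_i\ge\frac12$ and $v_i\ge1/P$. By (3) and (19), the updated value of $\log v_i$ differs by at most $P(W_j+\epsilon)$ from $F(\log v_i)$, where

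$$F(x)=x+\log f(\mathrm e^{-2x}/b)-\log Z_r.$$

For the power rule, $|F'|=\varrho:=|1-2\lambda|<1$. For the shifted rule, $F'=(\kappa-g)/(\kappa+g)$ with $g=\mathrm e^{-2x}/b$. On the relevant range $1/P\le g\le P$, so $|F'|\le\varrho:=1-1/P$.

For $i>j$, put $\Delta_i=|\log(v_i/v_{i-1})|$. We have shown that

$$\Delta_i^{(r+1)}\le\varrho\,\Delta_i^{(r)}+P(W_j^{(r)}+\epsilon),\qquad\Delta_i^{(0)}=0. \tag{20}$$

Moreover $|y_i-y_{i-1}|\le P(\Delta_i+W_j)$. By (19), the sensitivity of the $i$th edge is at most

$$P(\Delta_i+W_j)^2+P\epsilon. \tag{21}$$

*Waiting times.* Let $\tau_j\in[1,\infty]$ be the first $r$ with $W_j^{(r)}>\delta$. For $r<\tau_m$ we have $b\ge y_m\ge\frac12$. The uniform design on the edges has $(M^{-1})_{ik}=m^{-5}\min\{i,k\}$, and hence $b\le2/m^2$. Thus the efficiency is at most $4/m^2$ before time $\tau_m$.

For $r<\tau_j$, (20) and (21) show that every edge $i>j$ has sensitivity at most $P\delta^2$. For large $D$ its weight is therefore multiplied by at most $\theta$, where

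$$\theta=\frac{\kappa+1/2}{\kappa+1}\ \text{ for the shifted rule},\qquad\theta=\frac1{P_0}\ \text{ for the power rule}.$$

So $W_{j+1}^{(r)}\le\delta\theta^r$ up to time $\tau_j$, and it then grows by at most $P_0$ per step. It follows that

$$\tau_{j+1}\ge\tau_j\Big(1+\frac{\log(1/\theta)}{\log P_0}\Big).$$

This proves (i) and (ii).

For (iii) we have $\epsilon=0$. Fix $\vartheta\in(\varrho,1)$ and put $P_1=P_0/\vartheta$. Let $t_j$ be the first $r$ with $W_j^{(r)}>\delta\vartheta^r$, so that $1\le t_j\le\tau_j$. For $r<t_j$ and $i>j$, (20) gives $\Delta_i^{(r)}\le P\delta\vartheta^r$. By (21), the weight of the $i$th edge is then multiplied by at most

$$P(\delta\vartheta^r)^{2\lambda}\le\vartheta P_1^{-1}\vartheta^{2\lambda r},$$

if $D$ is large. Hence

$$\frac{W_{j+1}^{(r)}}{\delta\vartheta^r}\le P_1^{-r}\vartheta^{\lambda r(r-1)}\qquad(r\le t_j).$$

Afterwards this ratio grows by at most $P_1$ per step. With $\beta=\lambda\log(1/\vartheta)/\log P_1\le1$, we obtain

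$$t_{j+1}\ge2t_j+\beta t_j(t_j-1)\ge\max\{2t_j,\ \beta t_j^2\}.$$

Thus $\beta t_{j_0}\ge2$ for some $j_0=O(\log\log m)$, and from then on $\beta t_j$ is at least squared at each stage. This gives $\tau_m\ge2^{2^{m-j_0}}$, which proves (iii). ■

**Remark 6** (*Stability*). About the initial design, the proof needs only $v_j\ge1/(2m)$, $W_1\le\delta$ and $\Delta_i\le\delta$. The bounds therefore hold on an open set of initial designs. Part (iii) includes Lawson's algorithm and iteratively reweighted least squares. Waiting times that compound in this way also occur in the lower bound of Panageas et al. (2023) for fictitious play.

## 5. Other optimality criteria

Now let $\Phi$ be any information function in the sense of Pukelsheim (1993). At a positive definite $M$, a normalized supergradient is a nonnegative definite matrix $S$ with

$$\operatorname{tr}SM=1,\qquad\Phi(M')\le\Phi(M)\operatorname{tr}SM'\quad\text{for all }M'\succeq0.$$

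Put $g(u,\xi)=u^{\mathrm T}Su$ for any such $S$ at $M(\xi)$. This includes the sensitivities of Section 2. For an optimal design with weights $w_i^*$ it gives

$$\sum_iw_i^*g(u_i,\xi)\ge1/\operatorname{eff}(\xi). \tag{22}$$

**Theorem 4.** *Let $\kappa>0$.*

*(i) For every information function and every finite design space, the shifted rule with initial weights at least $\omega>0$ satisfies*

$$\max_{t<r}\operatorname{eff}(\xi^{(t)})\ge\frac m{\kappa\,[(1+1/\kappa)^m\omega^{-m/r}-1]}\qquad(r\ge1).$$

*In particular,*

$$\limsup_{r\to\infty}\operatorname{eff}(\xi^{(r)})\ge\frac m{\kappa\,[(1+1/\kappa)^m-1]}. \tag{23}$$

*(ii) For E-optimality on $\{e_1,\dots,e_m\}$ there is an initial design with positive weights for which, at every step, the smallest eigenvalue is simple and the efficiency equals the right side of (23).*

**Proof of Theorem 4.** (i) Use the notation of Lemma 4. Put $x_t=\log(1+g_{\max}^{(t)}/\kappa)$ and $q=\max_{t<r}\operatorname{eff}(\xi^{(t)})$. Averaging (17) with the weights $w_j^*$ and using (22), we get

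$$a\ge\frac1{q\kappa}\,\mathbb E\,\frac{x_t}{\mathrm e^{x_t}-1}\ge\frac1{q\kappa}\,\frac{ma}{\mathrm e^{ma}-1}.$$

The last step holds because $x/(\mathrm e^x-1)$ is convex and decreasing and $\mathbb E\,x_t\le ma$. This is the first bound. Applying it from an arbitrarily late iterate gives (23).

(ii) Put $h=1+1/\kappa$ and take $w_i=h^{i-1}(h-1)/(h^m-1)$. Then $g_1=1/w_1$ and $g_i=0$ for $i>1$. One step gives

$$w_1'=\frac{1+\kappa w_1}{1+\kappa}=w_m,\qquad w_i'=\frac{w_i}h=w_{i-1}\quad(i>1).$$

The weights are permuted cyclically, so the efficiency is always $mw_1$. ■

**Remark 7** (*Failure of monotonicity for the E-criterion*). In the same model, take $w_1<w_2<\dots<w_m$ with $w_2<hw_1$. One step gives $w_2'<w_1$, so the smallest eigenvalue decreases. The conjecture of Dette et al. (2008) thus fails for *E*-optimality, for every $\kappa>0$.

**Remark 8** (*A shift that works for all criteria*). Let $0<\epsilon<1$ and $\kappa=m/\epsilon$. By Theorem 4(i) and the inequality $x/(\mathrm e^x-1)\ge1-x/2$, one of the first $\lceil4m\epsilon^{-2}\log n\rceil$ iterates from the uniform design has efficiency at least $1-\epsilon$. The same update, and the telescoping argument behind the first inequality of Lemma 4, appear in the Soft-Bayes method of Orseau et al. (2017) for sequential prediction.

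**Remark 9** (*What is determined exactly*). By (18), Theorem 4(i) and Theorem 1(ii), the critical efficiency $q_m(f_\kappa)$ lies between the right side of (23) and $m$ times that value. For *c*-optimality the threshold between logarithmic and exponential behaviour is exactly (4). For *A*-optimality it has been located only asymptotically, as in Remark 4, and we do not know whether it equals $q_m(f)$ for each finite $m$.

## References

Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M., 2018. Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2, 140–178.

Bolte, J., Pauwels, E., 2022. Curiosities and counterexamples in smooth convex optimization. Math. Program. 195, 553–603.

Chu, C.-N., Li, Y.-H., 2026. Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework. arXiv:2610.16335.

Cline, A.K., 1972. Rate of convergence of Lawson's algorithm. Math. Comp. 26, 167–176.

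Cohen, M.B., Cousins, B., Lee, Y.T., Yang, X., 2019. A near-optimal algorithm for approximating the John ellipsoid. In: Proc. Conference on Learning Theory.

Dette, H., Pepelyshev, A., Zhigljavsky, A., 2008. Improving updating rules in multiplicative algorithms for computing *D*-optimal designs. Comput. Statist. Data Anal. 53, 312–320.

Elfving, G., 1952. Optimum allocation in linear regression theory. Ann. Math. Statist. 23, 255–262.

Ene, A., Nguyen, T.D., Vladu, A., 2025. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088.

Ene, A., Vladu, A., 2019. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

Fellman, J., 1974. On the allocation of linear observations. Comment. Phys.-Math. 44, 27–78.

Jambulapati, A., Liu, Y.P., Sidford, A., 2022. Improved iteration complexities for overconstrained *p*-norm regression. In: Proc. ACM Symposium on Theory of Computing. arXiv:2111.01848.

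Kiefer, J., 1974. General equivalence theory for optimum designs (approximate theory). Ann. Statist. 2, 849–879.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canad. J. Math. 12, 363–366.

Lawson, C.L., 1961. Contributions to the Theory of Linear Least Maximum Approximation. Ph.D. thesis, University of California, Los Angeles.

Orseau, L., Lattimore, T., Legg, S., 2017. Soft-Bayes: Prod for mixtures of experts with log-loss. In: Proc. Algorithmic Learning Theory.

Panageas, I., Patris, N., Skoulakis, S., Cevher, V., 2023. Exponential lower bounds for fictitious play in potential games. In: Advances in Neural Information Processing Systems 36.

Pukelsheim, F., 1993. Optimal Design of Experiments. Wiley, New York.

Silvey, S.D., Titterington, D.M., Torsney, B., 1978. An algorithm for optimal designs on a finite design space. Commun. Stat. Theory Methods 7, 1379–1389.

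Straszak, D., Vishnoi, N.K., 2016. IRLS and slime mold: Equivalence and convergence. arXiv:1601.02712.

Titterington, D.M., 1976. Algorithms for computing *D*-optimal design on finite design spaces. In: Proc. 1976 Conference on Information Sciences and Systems, Johns Hopkins University, pp. 213–216.

Torsney, B., 1983. A moment inequality and monotonicity of an algorithm. In: Fiacco, A.V., Kortanek, K.O. (Eds.), Semi-Infinite Programming and Applications. Springer, Berlin, pp. 249–260.

Widder, D.V., 1941. The Laplace Transform. Princeton University Press, Princeton.

Yu, Y., 2010a. Monotonic convergence of a general algorithm for computing optimal designs. Ann. Statist. 38, 1593–1606.

Yu, Y., 2010b. On a multiplicative algorithm for computing Bayesian *D*-optimal designs. arXiv:1005.2355.

Zhao, R., 2025. An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design. arXiv:2508.07074.
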